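\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathbb U}
\newcommand{\hh}{\mathsf h}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\dens}{dens}

\title{Gap Lower Bounds for Residual Shift Steering\\
and the Rank of Shifted Roots of Unity\\[0.5em]
\rule{0.85\textwidth}{0.5pt}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $W$ be a real wrapped weighted shift with negative cycle multiplier $\Omega$, and steer $p$ outputs of $I+W$ through Puig's conjugate-plane channels. For every $\Omega\neq-1$, we prove that the horizons admitting a control budget $\eta\le1$ have gaps at least $\eta^{-(p-Cp^{9/10})}$, where $C$ is an absolute constant. When the selected planes expand, the exponent $p$ is attained for almost every multiplier, while at $\Omega=-1$ the gaps stay bounded as $\eta\to0$. The lower bound comes from a uniform arithmetic theorem. If $\gamma\in\mathbb C$ is neither zero nor a root of unity, then for any $N$ distinct roots of unity $\zeta$ the numbers $\gamma-\zeta$ generate a multiplicative group of rank $N-O_\epsilon(N^{8/9+\epsilon})$, with a constant independent of $\gamma$ and of the roots.
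\end{abstract}

\section{Introduction}

A finite-dimensional linear operator has no dense orbit, but its outputs can still be highly sensitive to the initial state. \citet{Puig2026} uses this sensitivity for control: one small initial perturbation carries a prescribed source output exactly to a prescribed target. For the residual shift $R=I+W$, with one conjugate spectral plane assigned to each of $p$ outputs, Puig shows that steering with vanishing controls is equivalent to radial expansion together with a parity condition on the resonances of the phases. For each fixed budget $\eta$, the usable horizons then have bounded gaps. That work explicitly makes no claim of a gap bound that is uniform as $\eta\downarrow0$.

How small can these gaps be made by a good choice of weights? If the $p$ phases have no resonance, equidistribution forces gaps of order at least $\eta^{-p}$. Each independent resonance, however, lowers this exponent by one, and the cycle multiplier $\Omega$ is a free real parameter. At $\Omega=-1$ every phase is a rational multiple of $\pi$, and the loss disappears altogether. One might therefore hope for other special multipliers at which a substantial share of the loss is removed.

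We show that there are none when $p$ is large. For every negative $\Omega\ne-1$, every dimension, and every selection of $p$ conjugate planes, the number of independent resonances is $O_\epsilon(p^{8/9+\epsilon})$. Hence the gap exponent is at least $(1-o(1))p$, and at any fixed budget the gaps grow exponentially with the number of outputs (Theorem~\ref{thm:gap}). The leading term $p$ is optimal (Proposition~\ref{prop:sharp}).

A resonance is a multiplicative relation among numbers $\gamma-\zeta$, where $\gamma$ is fixed and $\zeta$ ranges over roots of unity. Such relations have been studied from several directions. \citet{DD2019} treat two integers shifted by one root of unity. For a fixed set of roots, \citet{BMZ1999} show that the values of $\gamma$ with one relation have bounded height, and that only finitely many have two independent relations; see also \citet{OSSZ2017}. This leaves open how many relations an exceptional $\gamma$ can have. The integrality theorems of \citet{BIR2008} and \citet{Yap2023} give information for a fixed $\gamma$, or for $\gamma$ of bounded degree. The best completely uniform estimate that we know follows from \citet{BS1996}: $N$ such numbers generate a group of rank at least $\frac18\log_2N-2$. Theorem~\ref{thm:rank} raises this logarithmic bound to the asymptotically optimal $N-O_\epsilon(N^{8/9+\epsilon})$, for every $\gamma$ that is neither zero nor a root of unity. No restriction is placed on the degree or height of $\gamma$, or on the orders of the roots.

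As in \citet{BMZ1999}, we play an upper bound for the height against a Dobrowolski-type lower bound, here that of \citet{AZ2000}. Combining the product formula with the distribution of roots of unity, while treating the nearest root separately, goes back to \citet{BIR2008} and \citet{Yap2023}. Our equidistribution estimate is a relative form of the energy argument of \citet{FRL2006} for the theorem of \citet{Bilu1997}, and our first Fourier lemma uses the divisor-moment device of \citet{Bourgain1989}. The new step is to apply these tools to the orthogonal projection onto the entire space of relations.

\begin{definition}[Residual shift]
Let $e_0,\ldots,e_{d-1}$ be the standard basis of $\mathbb R^d$, and let $We_j=w_je_{j-1\bmod d}$ with nonzero real weights. The cycle multiplier is $\Omega=\prod_jw_j$, and the residual shift is $R=I+W$. Throughout, $\Omega=-r^d$ with $r>0$.
\end{definition}

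\section{Admissible Horizons and Phase Geometry}

\paragraph{Conjugate-plane channels.}
Fix a set $J\subseteq\{0,\ldots,\lfloor d/2\rfloor-1\}$ of $p\ge1$ indices. For $j\in J$, write
\[
\theta_j=\frac{(2j+1)\pi}{d},\qquad
1+re^{i\theta_j}=\rho_je^{i\phi_j},\qquad 0<\phi_j<\pi .
\]
On the corresponding invariant plane, $R$ is similar to a rotation multiplied by $\rho_j$. The channels of \citet[Section~4]{Puig2026} place the source and the readout in the first coordinate of each selected plane, and the control in the second. A source $u\in\mathbb R^p$ and a control $h\in\mathbb R^p$ then produce the output $A_nu+G_nh$ at time $n$, where
\[
A_n=\operatorname{diag}_{j\in J}\bigl(\rho_j^n\cos n\phi_j\bigr),\qquad
G_n=\operatorname{diag}_{j\in J}\bigl(\rho_j^n\sin n\phi_j\bigr).
\]
Norms on $\mathbb R^p$ are Euclidean, and $\|\cdot\|_{\mathbb T}$ is the maximum distance to $0$ on a torus $\mathbb R^k/\mathbb Z^k$. Put
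\[
\alpha_J=(\phi_j/\pi)_{j\in J},\qquad
\beta=(\tfrac12,\ldots,\tfrac12),\qquad
H=\overline{\mathbb Z\alpha_J}\subseteq\mathbb R^p/\mathbb Z^p .
\]
The Steering Criterion asks that $\|G_n^{-1}\|$ and $\|G_n^{-1}A_n\|$ tend to zero along a sequence of horizons. By \citet[Theorem~4.1]{Puig2026}, it holds exactly when $\beta\in H$ and $\rho_j>1$ for all $j\in J$. The resonance lattice and the number of independent phases are
\[
\Lambda_J=\{q\in\mathbb Z^J:q\cdot\alpha_J\in\mathbb Z\},\qquad
p^*=p-\rank\Lambda_J=\dim H .
\]

\begin{definition}[Admissible horizons]
For $\eta>0$, let $\mathcal A_\eta$ be the set of $n\ge1$ such that, whenever $\|u\|,\|v\|\le1$, some $h$ with $\|h\|\le\eta$ satisfies $A_nu+G_nh=v$. Let $L(\eta)$ be the limit superior of the differences between consecutive elements of $\mathcal A_\eta$, with $L(\eta)=\infty$ if this set is finite. Finally, put
\[
b(\eta)=\frac2\pi\arctan\eta<\min(1,\eta).
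\]
\end{definition}

Thus $L(\eta)$ measures gaps that recur indefinitely, and ignores the initial wait for expansion.

\begin{proposition}[Phase box]
\label{prop:box}
Write $b=b(\eta)$.
\begin{enumerate}
\item[\rm(i)] One has $\overline{\dens}\,\mathcal A_\eta\le b^{p^*}$ and $L(\eta)\ge b^{-p^*}$.
\item[\rm(ii)] If $\rho_j>1$ for all $j\in J$ and $0<y<b/2$, then every sufficiently large $n$ with $\|n\alpha_J-\beta\|_{\mathbb T}\le y$ belongs to $\mathcal A_\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $n\in\mathcal A_\eta$. Taking $u=0$ shows that $G_n$ is invertible. Taking $v=0$ then gives $|\cot n\phi_j|\le\eta$ for all $j\in J$, that is, $\|n\alpha_J-\beta\|_{\mathbb T}\le b/2$. Some $p^*$ coordinates of $\alpha_J$ are, together with $1$, linearly independent over $\mathbb Q$. Weyl's equidistribution theorem for these coordinates gives the density bound. The gap bound follows because $\underline{\dens}\,\mathcal A_\eta\ge1/L(\eta)$.

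Part (ii) follows from Puig's control estimate. The exact control $G_n^{-1}(v-A_nu)$ has norm at most $\tan(\pi y)+(\min_j\rho_j)^{-n}/\cos(\pi y)$, and $\tan(\pi y)<\eta$.
\end{proof}

It remains to bound $p^*$ from below without any assumption on the arithmetic nature of $r$.

\section{Multiplicative Rank of Shifted Roots of Unity}

Let $\U$ be the group of all roots of unity. For $\gamma\in\mathbb C^\times\setminus\U$ and a finite set $E\subset\U$, define
\[
\Lambda(\gamma,E)=\Bigl\{q\in\mathbb Z^E:\ \sum_{\zeta\in E}q_\zeta=0,\quad
\prod_{\zeta\in E}(\gamma-\zeta)^{q_\zeta}\in\U\Bigr\}.
\]

\begin{theorem}[Uniform rank bound]
\label{thm:rank}
For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for every $\gamma\in\mathbb C^\times\setminus\U$ and every set $E$ of $N\geq1$ roots of unity,
\[
\rank\Lambda(\gamma,E)\le C_\epsilon N^{8/9+\epsilon}.
\]
In particular, the multiplicative group generated by the numbers $\gamma-\zeta$, $\zeta\in E$, has rank at least $N-1-C_\epsilon N^{8/9+\epsilon}$.
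\end{theorem}

\textbf{Proof sketch.}
We may assume that $\gamma$ is algebraic. Let $\hh$ be its height, and let $m\ge1$ be the rank of $\Lambda(\gamma,E)$. At each place, the local logarithms of the numbers $\gamma-\zeta$ form a vector orthogonal to every relation. Only one coordinate of this vector, belonging to the root nearest to $\gamma$, escapes direct estimation. Orthogonality expresses that coordinate in terms of the others. The product formula and a large sieve inequality on $E$ then give
\[
\hh\ll_\epsilon N^\epsilon m^{-1/2}.
\]
So many relations force small height. By the theorem of Amoroso and Zannier, $\gamma$ then has many conjugates over the cyclotomic field containing $E$, and these conjugates are nearly equidistributed on the unit circle. Averaging over them shows that the relation space is nearly orthogonal to the low-frequency vectors $(\sigma\zeta^{k})_{\zeta\in E}$, for most Galois automorphisms $\sigma$. But no $m$-dimensional space can avoid all frequencies up to about $N/m$. Quantitatively,
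\[
(m/N)^4\ll_\epsilon N^\epsilon m^{-1/2},
\]
which is the claim. Appendices~\ref{app:fourier}--\ref{app:small} contain the complete proof.
\hfill$\blacksquare$

\paragraph{The hypotheses are necessary.}
For $\gamma=0$ the group has rank zero. For $\gamma=1$, the quotient $(1-\zeta)/(1-\zeta^{-1})$ is a root of unity, so a set stable under inversion loses about half of its rank. Multiplying by a root of unity gives the same example for every $\gamma\in\U$.

\begin{corollary}[Shifted roots in a group of finite rank]
Let $\Gamma\le\mathbb C^\times$ have finite rank $k$, and let $\gamma\in\mathbb C^\times\setminus\U$. Then
\[
\#\{\zeta\in\U:\gamma-\zeta\in\Gamma\}\le k+O_\epsilon\bigl((k+1)^{8/9+\epsilon}\bigr).
\]
\end{corollary}

\begin{proof}
Assume $\epsilon<1/9$. Any $N$ solutions satisfy $N\le k+1+C_\epsilon N^{8/9+\epsilon}$. This gives $N\ll_\epsilon k+1$, and substituting back proves the claim.
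\end{proof}

The term $k$ cannot be lowered, since $\Gamma$ may be generated by $k$ of the numbers $\gamma-\zeta$. For comparison, \citet{BS1996} bound the number of solutions of $x+y=1$ in a subgroup of $(\mathbb C^\times)^2$ of rank $k+1$ by $2^{8k+16}$. Applied to the pairs $(\zeta/\gamma,(\gamma-\zeta)/\gamma)$, this gives the logarithmic rank bound quoted in the introduction.

\section{Gap Lower Bounds for \texorpdfstring{$R=I+W$}{R = I + W}}

\begin{theorem}[Uniform gap lower bound]
\label{thm:gap}
For every $\epsilon>0$ there is a constant $C'_\epsilon$ with the following property. Let $W$ be a real wrapped weighted shift in any dimension, with $\Omega<0$ and $\Omega\ne-1$. Equip $R=I+W$ with the conjugate-plane channels of any $p$ planes. Then
\[
p^*\ge p-C'_\epsilon p^{8/9+\epsilon}.
\]
Consequently, for every $\eta>0$,
\[
\overline{\dens}\,\mathcal A_\eta\le b(\eta)^{\,p-C'_\epsilon p^{8/9+\epsilon}},
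\qquad
L(\eta)\ge b(\eta)^{-(p-C'_\epsilon p^{8/9+\epsilon})}.
\]
\end{theorem}

\begin{proof}
Since $r>0$ and $r\neq1$, we have $r\in\mathbb C^\times\setminus\U$. The set $E=\{-e^{\pm i\theta_j}:j\in J\}$ consists of $2p$ distinct roots of unity, and
\[
e^{2i\phi_j}=\frac{1+re^{i\theta_j}}{1+re^{-i\theta_j}}
=e^{2i\theta_j}\,\frac{r+e^{-i\theta_j}}{r+e^{i\theta_j}} .
\]
If $q\in\Lambda_J$, then $\prod_je^{2iq_j\phi_j}=1$. Assigning the exponent $q_j$ to $-e^{-i\theta_j}$ and $-q_j$ to $-e^{i\theta_j}$ therefore embeds $\Lambda_J$ in $\Lambda(r,E)$. Apply Theorem~\ref{thm:rank} and Proposition~\ref{prop:box}(i).
\end{proof}

Taking $\epsilon=1/90$ and using $b(\eta)<\eta$ gives the bound in the abstract. Since $b(\eta)<1$ for all $\eta$, the gaps are exponential in $p$ even for a large fixed budget.

\begin{proposition}[Sharpness]
\label{prop:sharp}
Fix $d$ and $J$, and suppose that $\rho_j>1$ for every $j\in J$.
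\begin{enumerate}
\item[\rm(i)] If the Steering Criterion holds, then $\underline{\dens}\,\mathcal A_\eta\ge(b(\eta)/2)^p$ for all $\eta>0$.
\item[\rm(ii)] For almost every $r$ in the expanding range, $L(\eta)=\eta^{-p+o(1)}$ as $\eta\downarrow0$.
\item[\rm(iii)] If $r=1$, then $L(\eta)\le2d$ for all $\eta>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), fix $0<y<b(\eta)/2$. By averaging over translates, some open cube of side $y$ meets $H$ in a set of Haar measure at least $y^p$. Subtract a point of this set and add $\beta\in H$. This shows that the relatively open set $\{x\in H:\|x-\beta\|_{\mathbb T}<y\}$ has measure at least $y^p$. The sequence $n\alpha_J$ is equidistributed in $H$, so Proposition~\ref{prop:box}(ii) gives lower density at least $y^p$. Let $y\uparrow b(\eta)/2$.

Part (ii) is a standard consequence of extremality and is proved in Appendix~\ref{app:ae}. For (iii), we have $\phi_j=\theta_j/2$, so $n\alpha_J=\beta$ on the torus whenever $n$ is an odd multiple of $d$.
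\end{proof}

\paragraph{The exceptional multiplier.}
Take $d=3p$ and $J=\{0,\ldots,p-1\}$. At $\Omega=-1$ the factors $\rho_j=2\cos(\theta_j/2)$ exceed one, so $L(\eta)\le6p$ for every budget. At every other negative multiplier, however close to $-1$, already $L(1)\ge2^{p-O(p^{9/10})}$.

\paragraph{Few outputs.}
The error term in Theorem~\ref{thm:gap} cannot simply be deleted. Let
\[
d=16,\qquad J=\{2,6\},\qquad r=\frac{\sin(\pi/4)}{\sin(\pi/16)}>2 .
\]
The phases are determined by $r\sin(\theta_j-\phi_j)=\sin\phi_j$, which gives $\alpha_J=(1/4,3/4)$. Both planes expand and $2\alpha_J=\beta$ on the torus. Thus steering holds with $p=2$ and $p^*=0$.

Such examples stop at $p=6$ at the latest: \emph{if $r\ne1$ and $p\ge7$, then $p^*\ge1$, and hence $L(\eta)\ge\pi/(2\eta)$.} Indeed, suppose that every $\phi_j$, $j\in J$, lies in $\pi\mathbb Q$. Replacing $r$ by $1/r$ replaces $\phi_j$ by $\theta_j-\phi_j$, so we may assume $r>1$. The chord of the unit circle through $e^{i\theta_j}$ and $-1/r$ has direction $\phi_j$, so its other endpoint $-e^{i(2\phi_j-\theta_j)}$ is a root of unity. The $2p$ points $e^{\pm i\theta_j}$ give at least $p$ such chords, and the real diameter gives one more. \citet{PR1998} show that at most seven diagonals of a regular polygon meet at an interior point other than the center. Hence $p\le6$.

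\section{Conclusion}
For conjugate-plane channels, no negative cycle multiplier other than $-1$ can reduce the gap exponent below $(1-o(1))p$, and almost every expanding multiplier has exponent exactly $p$. The result does not cover channels that mix different planes. We have not computed the constants, and we do not claim that the exponent $8/9$ is optimal. We do not know whether the rank of $\Lambda(\gamma,E)$ is bounded by an absolute constant.

\newpage
\section*{Appendix}
\appendix

\section{Fourier Estimates on Arbitrary Sets of Roots of Unity}
\label{app:fourier}

In Appendices~\ref{app:fourier}--\ref{app:small}, $E$ is a set of $N\ge2$ roots of unity. The number $\epsilon>0$ is arbitrarily small and may change from line to line. Implied constants depend only on $\epsilon$. We write $\tau,\varphi,\mu$ for the divisor, Euler and M\"obius functions, and use freely that $\tau(o)\ll o^\epsilon$ and $\varphi(o)\gg o^{1-\epsilon}$. The space $\mathbb C^E$ has its standard inner product, norm $\|\cdot\|$, and basis $(\mathbf e_\zeta)$.

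Fix an integer $F\ge1$ with $\zeta^F=1$ for all $\zeta\in E$, and let $a$ be uniformly distributed in $(\mathbb Z/F\mathbb Z)^\times$. Put
\[
\chi_x=(\zeta^x)_{\zeta\in E},\qquad\text{so that }\|\chi_x\|=\sqrt N .
\]

\begin{lemma}[Quotients of small order]
\label{lem:pairs}
For $Q\ge1$ and $w\in[0,\infty)^E$,
\[
\sum_{\ord(\zeta/\xi)\le Q}w_\zeta w_\xi\ll Q^{1+\epsilon}N^\epsilon\|w\|^2 .
\]
\end{lemma}

\begin{proof}
Let $x$ be uniform modulo a common multiple of $F$ and all positive integers up to $Q$. Set $f(x)=|\sum_\zeta w_\zeta\zeta^x|^2$ and $\tau_Q(x)=\#\{1\le e\le Q:e\mid x\}$. Then $\E f=\|w\|^2$ and $f\le N\|w\|^2$. For $e\le Q$, orthogonality gives
\[
\sum_{\zeta^e=\xi^e}w_\zeta w_\xi=e\,\E[f\mathbf 1_{e\mid x}].
\]
The sum in the lemma is therefore at most $Q\,\E[f\tau_Q]$. For an integer $s\ge2$, H\"older's inequality yields
\[
\E[f\tau_Q]\le(\E f)^{1-1/s}(\E[f\tau_Q^s])^{1/s}
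\le\|w\|^2N^{1/s}(\E\tau_Q^s)^{1/s}.
\]
Finally,
\[
\E\tau_Q^s=\sum_{e_1,\ldots,e_s\le Q}\frac1{\operatorname{lcm}(e_1,\ldots,e_s)}
\le\sum_{l\le Q^s}\frac{\tau(l)^s}{l}\ll_sQ .
\]
Choose $s>1/\epsilon$.
\end{proof}

\begin{lemma}[Large sieve and a visible frequency]
\label{lem:sieve}
\leavevmode
\begin{enumerate}
\item[\rm(i)] For all integers $K\ge1$ and all $w\in\mathbb C^E$,
\[
\sum_{k=1}^K\E|\langle w,\chi_{ka}\rangle|^2\ll KN^\epsilon\|w\|^2 .
\]
\item[\rm(ii)] For every orthogonal projection $\Pi$ on $\mathbb C^E$ of rank $m\ge1$, there is a positive integer $k\ll N^{1+\epsilon}/m$ with
$\E\|\Pi\chi_{ka}\|^2\ge m/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B=K^{-1}\sum_{k=1}^K\E[\chi_{ka}\chi_{ka}^*]$. Its diagonal entries equal $1$. If $o=\ord(\zeta/\xi)>1$, the formula for Ramanujan sums gives
\[
B_{\zeta\xi}=\frac1{\varphi(o)}\sum_{e\mid o}\mu(o/e)\,\frac eK\Bigl\lfloor\frac Ke\Bigr\rfloor .
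\]
Since $\sum_{e\mid o}\mu(o/e)=0$ and $0\le1-\frac eK\lfloor\frac Ke\rfloor\le\min(1,e/K)$, we obtain
\begin{equation}
\label{eq:entries}
|B_{\zeta\xi}|\le\frac{\tau(o)}{\varphi(o)}\min\Bigl(1,\frac oK\Bigr)\ll\frac{o^\epsilon}{\max(o,K)} .
\end{equation}

To prove (i), we bound $\sum_{\zeta,\xi}|B_{\zeta\xi}||w_\zeta||w_\xi|$. Pairs with $o>N^2$ contribute $\ll N^{-1}\|w\|_1^2\le\|w\|^2$. The other pairs fall into $O(\log N)$ dyadic ranges of $o$. By \eqref{eq:entries} and Lemma~\ref{lem:pairs}, each range contributes $\ll N^\epsilon\|w\|^2$.

For (ii), apply Lemma~\ref{lem:pairs} with all $w_\zeta=1$. The Hilbert--Schmidt norm satisfies
\[
\|B-I\|_{\rm HS}^2\ll N^{1+\epsilon}\sum_{Q=1,2,4,\ldots}\frac{Q^{1+\epsilon}}{\max(Q,K)^2}
\ll N^{1+\epsilon}K^{-1+\epsilon}.
\]
Thus some integer $K\ll N^{1+\epsilon}/m$ makes $\|B-I\|_{\rm HS}\le\sqrt m/2$. For this $K$,
\[
\frac1K\sum_{k=1}^K\E\|\Pi\chi_{ka}\|^2=\operatorname{tr}(\Pi B)
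\ge m-\sqrt m\,\|B-I\|_{\rm HS}\ge\frac m2 .
\qedhere
\]
\end{proof}

\begin{lemma}[Separation]
\label{lem:sep}
Let $\sep(a)=\min_{\zeta\ne\xi}|\zeta^a-\xi^a|$. Then $\E\sep(a)^{-1/2}\ll N^2$.
\end{lemma}

\begin{proof}
Let $\omega=\zeta/\xi$ have order $o>1$. Then $\omega^a=e^{2\pi ij/o}$, where $j$ is uniform among the reduced residues modulo $o$, and $|1-\omega^a|\ge4\|j/o\|_{\mathbb T}$. The probability that $\|j/o\|_{\mathbb T}\le y$ is zero for $y<1/o$. For $1/o\le y\le1/2$, inclusion--exclusion bounds it by
\[
2y+\frac{2\tau(o)}{\varphi(o)}\ll y+o^{-2/3}\ll y^{2/3}.
\]
Hence $\E|1-\omega^a|^{-1/2}\ll1$. Sum over the pairs $\zeta\ne\xi$.
\end{proof}

\section{Local Logarithms and the Height Bound}
\label{app:height}

Let $\gamma\notin\U$ be a nonzero algebraic number, with absolute logarithmic Weil height $\hh$. Let $\mathcal V\subseteq\mathbb C^E$ be the span of $\Lambda(\gamma,E)$, and assume that $m=\dim\mathcal V\ge1$. The orthogonal projection $\Pi$ onto $\mathcal V$ is a real matrix.

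Choose a Galois number field $\mathbb K\subset\mathbb C$ containing $\gamma$ and the $F$-th cyclotomic field $\mathbb L$. From now on, $\E$ denotes the average over $\sigma\in\operatorname{Gal}(\mathbb K/\mathbb Q)$. The restriction of $\sigma$ to $\mathbb L$ determines a uniform $a\in(\mathbb Z/F\mathbb Z)^\times$ with $\sigma\zeta=\zeta^a$. We write $\E^a$ for the average conditional on $a$.

Let $|\cdot|_\infty$ be the complex modulus. For each prime $\ell$, fix an extension $|\cdot|_\ell$ to $\mathbb K$ of the usual $\ell$-adic absolute value. For $v=\infty$ or $v=\ell$, define $g^{(v)}=g^{(v)}(\sigma)\in\mathbb R^E$ by
\[
g^{(v)}_\zeta=\log^+|\sigma\gamma|_v-\log|\sigma\gamma-\sigma\zeta|_v .
\]
The definition of $\Lambda(\gamma,E)$ and the product formula give, respectively,
\begin{equation}
\label{eq:basic}
\Pi g^{(v)}=0\quad\text{for all }v,\sigma,
\qquad
\sum_v\E g^{(v)}_\zeta=\hh\quad\text{for all }\zeta\in E .
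\end{equation}

\subsection{The archimedean vector}

For $x\in\mathbb C$, put $z(x)=x$ if $|x|\le1$, and $z(x)=1/\bar x$ otherwise. Abbreviate $z=z(\sigma\gamma)$ and $g=g^{(\infty)}$. Then $|z|\le1$ and $g_\zeta=-\log|1-z\zeta^{-a}|$. Set
\[
\delta=N^{-20},\qquad t=1-\delta,\qquad
\tilde g_\zeta=-\log|1-tz\zeta^{-a}| .
\]
Write $z^{[l]}=z^l$ for $l\ge0$ and $z^{[l]}=\bar z^{|l|}$ for $l<0$. Expanding the logarithm gives
\begin{equation}
\label{eq:expansion}
\tilde g=\sum_{l\ne0}c_lz^{[l]}\chi_{-la},\qquad
c_l=\frac{t^{|l|}}{2|l|},\qquad
\sum_{l\neq0}c_l=20\log N .
\end{equation}
For $w\in\mathbb C^E$, define $S_w(a)=\sum_{l\ne0}c_l|\langle w,\chi_{la}\rangle|$. This majorant depends on $\sigma$ only through $a$, and
\begin{equation}
\label{eq:majorant}
|\langle\tilde g,w\rangle|\le S_w(a),\qquad
\E S_w^2\ll N^\epsilon\|w\|^2 .
\end{equation}
The second inequality follows from Cauchy--Schwarz, Lemma~\ref{lem:sieve}(i) and partial summation, because $c_l$ decreases in $|l|$ and $-a$ has the same distribution as $a$.

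Choose $\zeta_\sigma\in E$ minimizing $|z-\zeta^a|$. Call $\sigma$ \emph{close} if $|z-\zeta_\sigma^a|\le\sqrt\delta$.

\begin{lemma}[One singular coordinate]
\label{lem:spike}
One can write
\[
g=\tilde g+s\,\mathbf e_{\zeta_\sigma}+\err,
\]
where $s=s(\sigma)$ is real and vanishes unless $\sigma$ is close, and $\E\|\err\|_1\ll N^{-4}$.
\end{lemma}

\begin{proof}
Let $s=g_{\zeta_\sigma}-\tilde g_{\zeta_\sigma}$ if $\sigma$ is close, and $s=0$ otherwise. At every coordinate $\zeta$ not absorbed into $s$,
\[
y:=|1-z\zeta^{-a}|\ge\min\bigl(\sqrt\delta,\tfrac12\sep(a)\bigr).
\]
The number $y'=|1-tz\zeta^{-a}|$ satisfies $y'\ge\delta$ and $|y-y'|\le\delta$, and hence $y'\ge y/2$. Therefore
\[
|\err_\zeta|=|\log(y'/y)|\le\log(1+2\delta/y)\le\sqrt{2\delta/y}.
\]
By Lemma~\ref{lem:sep}, $\E\|\err\|_1\ll N(\delta^{1/4}+\delta^{1/2}N^2)\ll N^{-4}$.
\end{proof}

\subsection{Many relations force small height}

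\begin{proposition}[Height bound]
\label{prop:height}
Every real $q\in\mathcal V$ satisfies $\hh\|q\|_1\ll N^\epsilon\|q\|$. Consequently,
\[
\hh\ll N^\epsilon m^{-1/2}.
\]
\end{proposition}

\begin{proof}
Write $|q|=(|q_\zeta|)_{\zeta\in E}$. By \eqref{eq:basic},
\begin{equation}
\label{eq:sum}
\hh\|q\|_1=\E\langle g,|q|\rangle+\E\sum_\ell\langle g^{(\ell)},|q|\rangle .
\end{equation}

\emph{The archimedean term.}
Since $\langle g,q\rangle=0$, Lemma~\ref{lem:spike} gives $|sq_{\zeta_\sigma}|\le S_q+\|\err\|_1\|q\|$. Hence
\[
\langle g,|q|\rangle\le S_{|q|}+S_q+2\|\err\|_1\|q\| .
\]
By \eqref{eq:majorant}, the mean of the right side is $\ll N^\epsilon\|q\|$.

\emph{The finite places.}
Fix $\sigma$. If $|\sigma\gamma|_\ell>1$, then $g^{(\ell)}=0$, and we set $b_\ell=0$. Otherwise $g^{(\ell)}\ge0$, and we choose $\xi_\ell\in E$ at which $g^{(\ell)}$ is largest. Define $b_\ell\in\mathbb R^E$ by
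\[
b_\ell(\zeta)=
\begin{cases}
(\log\ell)/\varphi(\ell^j),&\ord(\zeta/\xi_\ell)=\ell^j\text{ with }j\ge1,\\
0,&\text{otherwise}.
\end{cases}
\]
For $\zeta\ne\xi_\ell$, the ultrametric inequality gives
\[
0\le g^{(\ell)}_\zeta\le-\log|\sigma\zeta-\sigma\xi_\ell|_\ell=b_\ell(\zeta).
\]
The relation $\langle g^{(\ell)},q\rangle=0$ bounds the remaining term $g^{(\ell)}_{\xi_\ell}|q_{\xi_\ell}|$ by $\langle b_\ell,|q|\rangle$. Thus $\langle g^{(\ell)},|q|\rangle\le2\langle b_\ell,|q|\rangle$.

There are $\varphi(\ell^j)$ roots of unity of order $\ell^j$, so $\|b_\ell\|^2\ll(\log\ell)^2/\ell$. For $\ell\ne\ell'$, the supports of $b_\ell$ and $b_{\ell'}$ lie in cosets of the $\ell$-primary and $\ell'$-primary subgroups of $\U$. They share at most one point, so
\[
\langle b_\ell,b_{\ell'}\rangle\le\frac{\log\ell}{\ell-1}\cdot\frac{\log\ell'}{\ell'-1}.
\]
If $b_\ell\ne0$, some quotient of two distinct elements of $E$ has $\ell$-power order. This happens for at most $N^2$ primes. Summing over these primes,
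\[
\Bigl\|\sum_\ell b_\ell\Bigr\|^2\ll\sum_{b_\ell\neq0}\frac{(\log\ell)^2}{\ell}
+\Bigl(\sum_{b_\ell\neq0}\frac{\log\ell}{\ell}\Bigr)^2\ll(\log N)^4 .
\]
The second term of \eqref{eq:sum} is therefore $\ll(\log N)^2\|q\|$. This proves the first assertion.

Now take a vertex $q$ of the $m$-dimensional polytope $\mathcal V\cap[-1,1]^E$. At least $m$ of its coordinates equal $\pm1$. Hence $\|q\|_1\ge m$ and $\|q\|^2\le\|q\|_1$, so $\|q\|_1/\|q\|\ge\sqrt m$.
\end{proof}

\section{Small Heights and the Detailed Proof of Theorem~\ref{thm:rank}}
\label{app:small}

We keep the notation of Appendix~\ref{app:height}, and put
\[
D=[\mathbb L(\gamma):\mathbb L],\qquad
\Delta=\hh+\frac{\log N}{D}+N^{-8}.
\]

\subsection{Equidistribution over the cyclotomic field}

Define
\[
\nu_a(l)=\E^az^{[l]},\qquad
I_a=\sum_{l\ne0}c_l|\nu_a(l)|^2=\sum_{l\ge1}\frac{t^l}{l}|\nu_a(l)|^2 .
\]
Let $\varpi_\zeta(a)$ be the probability, conditional on $a$, that $\sigma$ is close and $\zeta_\sigma=\zeta$.

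\begin{lemma}[Relative equidistribution]
\label{lem:energy}
One has
\[
\E(1-|z|)\ll\Delta,\qquad
\E I_a\ll\Delta,\qquad
\E\sum_{\zeta\in E}\varpi_\zeta(a)^2\ll\Delta .
\]
\end{lemma}

\begin{proof}
The first bound holds because $1-|z|\le\log^+|\sigma\gamma|+\log^+|\sigma\gamma^{-1}|$, and the right side has mean at most $2\hh$.

Let $\gamma_1,\ldots,\gamma_D$ be the conjugates of $\gamma$ over $\mathbb L$, and put $z_i=z(\sigma\gamma_i)$. The conditional distribution of $z$ given $a=a(\sigma)$ is that of $z_i$ for a uniform index $i$. Therefore
\[
I_{a(\sigma)}=-\frac1{D^2}\sum_{i,j=1}^D\log|1-tz_i\bar z_j| .
\]
The diagonal terms contribute at most $D^{-1}\log(1/\delta)$. For the other terms we use, for $|w|\le1$ and $x,x'\in\mathbb C$,
\[
|1-tw|^2\ge t|1-w|^2,\qquad
\bigl|1-z(x)\overline{z(x')}\bigr|\ge\frac{|x-x'|}{\max(1,|x|)\max(1,|x'|)} .
\]
The first inequality holds because the difference of its sides is $(1-t)(1-t|w|^2)$. The second is an equality when exactly one of $x,x'$ lies outside the closed unit disc. In the other cases it follows from $|1-w\bar w'|\ge|w-w'|$ for $|w|,|w'|\le1$.

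For $i\ne j$, set
\[
\lambda_v=\log^+|\sigma\gamma_i|_v+\log^+|\sigma\gamma_j|_v-\log|\sigma\gamma_i-\sigma\gamma_j|_v .
\]
The two inequalities give $-\log|1-tz_i\bar z_j|\le\delta+\lambda_\infty$. The product formula gives $\sum_v\E\lambda_v=2\hh$, and $\lambda_\ell\ge0$ at every prime. Hence
\[
\E I_a\le2\hh+\delta+\frac{20\log N}{D}\ll\Delta .
\]

For the last bound, let $\kappa=2\sqrt\delta$ and $t_1=1-\kappa$. Take two independent samples $z,z'$ conditional on $a$, and put $w=z\bar z'$. With probability $\sum_\zeta\varpi_\zeta^2$, both are close with the same nearest root, and then $|1-w|\le\kappa$. The Poisson kernel
\[
\frac{1-t_1^2|w|^2}{|1-t_1w|^2}=1+2\operatorname{Re}\sum_{l\ge1}t_1^lw^l
\]
is always nonnegative, and is at least $1/(4\kappa)$ on this event. Thus
\[
\sum_\zeta\varpi_\zeta^2\le4\kappa+8\sum_{l\ge1}\kappa t_1^l|\nu_a(l)|^2\le4\kappa+8I_a ,
\]
where we used $\kappa l(t_1/t)^l\le\kappa le^{-\kappa l/2}\le1$. Take the mean over $a$.
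\end{proof}

\subsection{Extracting one frequency}

\begin{proposition}[Relations at small height]
\label{prop:small}
One has $m^4\ll N^{4+\epsilon}\Delta$.
\end{proposition}

\begin{proof}
Since $\Delta\ge N^{-8}$, we may assume that $N$ is large in terms of $\epsilon$. By Lemma~\ref{lem:sieve}(ii), choose $k\ll N^{1+\epsilon}/m$ such that
\[
X_a:=\|\Pi\chi_{-ka}\|\qquad\text{satisfies}\qquad\E X_a^2\ge m/2 .
\]
We have $k\le N^2$, so $t^k\ge1/2$ and $c_k\ge1/(4k)$. We estimate the vector
\[
T_a=\E^a[\bar z^k\,\Pi\tilde g]
\]
in two ways.

\emph{The relations make $T_a$ small.}
Let $u_\zeta$ be the unit vector in the direction of $\Pi\mathbf e_\zeta$, or zero if $\Pi\mathbf e_\zeta=0$. By \eqref{eq:basic} and Lemma~\ref{lem:spike},
\[
\Pi\tilde g=-s\,\Pi\mathbf e_{\zeta_\sigma}-\Pi\,\err .
\]
If $\sigma$ is not close, this gives $\|\Pi\tilde g\|\le\|\err\|_1$. If $\sigma$ is close, it shows that the component of $\Pi\tilde g$ orthogonal to $u_{\zeta_\sigma}$ has norm at most $\|\err\|_1$. Since $u_{\zeta_\sigma}\in\mathcal V$, the component along $u_{\zeta_\sigma}$ has norm $|\langle\tilde g,u_{\zeta_\sigma}\rangle|\le S_{u_{\zeta_\sigma}}(a)$. Consequently,
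\[
\|T_a\|\le Z_a:=\sum_{\zeta\in E}\varpi_\zeta(a)S_{u_\zeta}(a)+\E^a\|\err\|_1 .
\]
The vectors $u_\zeta$ do not depend on $\sigma$. Hence Cauchy--Schwarz, \eqref{eq:majorant} and Lemmas~\ref{lem:spike} and~\ref{lem:energy} give
\begin{equation}
\label{eq:Z}
\E Z_a\le\Bigl(\E\sum_\zeta\varpi_\zeta^2\Bigr)^{1/2}
\Bigl(\sum_\zeta\E S_{u_\zeta}^2\Bigr)^{1/2}+O(N^{-4})
\ll N^{1/2+\epsilon}\Delta^{1/2}.
\end{equation}

\emph{Equidistribution isolates the frequency $k$.}
For each $l\neq0$, we have $\bar z^kz^{[l]}=|z|^jz^{[l-k]}$ for some $0\le j\le2k$. Thus $\E^a[\bar z^kz^{[l]}]$ differs from $\nu_a(l-k)$ by at most
\[
\vartheta_a:=\E^a(1-|z|^{2k})\in[0,1].
\]
By Lemma~\ref{lem:energy}, $\E\vartheta_a^2\le\E\vartheta_a\ll k\Delta$. Insert \eqref{eq:expansion} into $T_a$, and use $\nu_a(0)=1$ and $\|\Pi\chi_x\|\le\sqrt N$. This yields
\[
\|T_a-c_k\Pi\chi_{-ka}\|\le Y_a:=\sqrt N\Bigl(20\,\vartheta_a\log N+\sum_{l\ne0,k}c_l|\nu_a(l-k)|\Bigr).
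\]
By Cauchy--Schwarz,
\[
\Bigl(\sum_{l\ne0,k}c_l|\nu_a(l-k)|\Bigr)^2
\le I_a\sum_{l\ne0,k}\frac{c_l^2}{c_{l-k}}
\le I_a\,t^{-k}\sum_{l\ne0}t^{|l|}\frac{|l|+k}{2l^2}
\ll I_a(k+\log N).
\]
Another application of Lemma~\ref{lem:energy} gives
\begin{equation}
\label{eq:Y}
\E Y_a^2\ll N^{1+\epsilon}k\Delta .
\end{equation}

\emph{Comparison.}
We have shown that $X_a\le4k(Y_a+Z_a)$, and trivially $X_a\le\sqrt N$. Considering the cases $Z_a\le Y_a$ and $Z_a>Y_a$ separately, we get
\[
X_a^2\le64k^2Y_a^2+8k\sqrt N\,Z_a .
\]
Taking means and using \eqref{eq:Z} and \eqref{eq:Y},
\[
m\ll N^{1+\epsilon}\bigl(k^3\Delta+k\Delta^{1/2}\bigr).
\]
Substitute $k\ll N^{1+\epsilon}/m$. Whichever term on the right is larger, it follows that $m^4\ll N^{4+\epsilon}\Delta$.
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{thm:rank}}

If $\gamma$ is transcendental, then $\Lambda(\gamma,E)=0$. Indeed, for $q\ne0$ the rational function $\prod_\zeta(X-\zeta)^{q_\zeta}$ is nonconstant and has algebraic coefficients, so its value at $\gamma$ is transcendental. We may therefore assume that $\gamma$ is algebraic and that $m=\rank\Lambda(\gamma,E)\ge1$. In particular, $N\ge2$.

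We use the theorem of \citet{AZ2000} with base field $\mathbb Q$. It provides an absolute $c>0$ such that, for every abelian extension $\mathbb L/\mathbb Q$ and every nonzero algebraic $\gamma\notin\U$,
\[
\hh\ge\frac cD\Bigl(\frac{\log\log5D}{\log2D}\Bigr)^{13},
\qquad D=[\mathbb L(\gamma):\mathbb L].
\]
Hence $D^{-1}\ll\hh^{1/(1+\epsilon)}$. Proposition~\ref{prop:height} and the inequality $m\le N$ now give
\[
\Delta\ll N^\epsilon m^{-1/2}.
\]
By Proposition~\ref{prop:small}, $m^{9/2}\ll N^{4+\epsilon}$, that is, $m\ll N^{8/9+\epsilon}$.

Finally, dropping the condition $\sum_\zeta q_\zeta=0$ increases the rank of the relation lattice by at most one. This gives the bound for the multiplicative group.
\hfill$\blacksquare$

\section{Gaps for Almost Every Multiplier}
\label{app:ae}

We prove Proposition~\ref{prop:sharp}(ii). The derivatives
\[
\phi_j'(r)=\frac{\sin\theta_j}{1+2r\cos\theta_j+r^2}
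\]
have pairwise disjoint sets of poles. The analytic functions $1$ and $\phi_j$, $j\in J$, are therefore linearly independent over $\mathbb R$. By \citet{KM1998}, an analytic curve with this property is extremal. This means that for almost every $r$ and every $\kappa>0$,
\begin{equation}
\label{eq:extremal}
\|q\cdot\alpha_J\|_{\mathbb T}\gg_{r,\kappa}\|q\|^{-p-\kappa}
\qquad(q\in\mathbb Z^p\setminus\{0\}).
\end{equation}
Fix such an $r$ in the expanding range. Then $p^*=p$, so Proposition~\ref{prop:box}(i) gives $L(\eta)\ge\eta^{-p}$.

For the upper bound, put $y=b(\eta)/4$ and $M=y^{-(1+\kappa)(p+\kappa)-\kappa}$. Choose smooth nonnegative functions $\psi$ and $w$ of integral one, compactly supported in $(-1,1)^p$ and $(0,1)$, respectively. Let $\Psi$ be the periodization of $y^{-p}\psi(\cdot/y)$, whose Fourier coefficients are $\widehat\psi(yq)$. For an integer $n_0$, expand
\[
\frac1M\sum_{n\in\mathbb Z}w(n/M)\,\Psi\bigl((n_0+n)\alpha_J-\beta\bigr)
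\]
in a Fourier series. By Poisson summation, the term $q=0$ is $1+o(1)$ as $y\to0$, and every other term is
\[
\ll_B|\widehat\psi(yq)|\bigl(1+M\|q\cdot\alpha_J\|_{\mathbb T}\bigr)^{-B}
\]
for each $B>1$. The terms with $\|q\|>y^{-1-\kappa}$ sum to $o(1)$, by the rapid decay of $\widehat\psi$. For the remaining $q\neq0$, \eqref{eq:extremal} gives $M\|q\cdot\alpha_J\|_{\mathbb T}\gg y^{-\kappa}$, so these terms also sum to $o(1)$ when $B$ is large.

The sum is thus positive for small $y$, uniformly in $n_0$. Hence every interval $(n_0,n_0+M)$ contains an integer $n$ with $\|n\alpha_J-\beta\|_{\mathbb T}<y$. Proposition~\ref{prop:box}(ii) gives $L(\eta)\le M$. Since $y\asymp\eta$ and $\kappa>0$ is arbitrary, $L(\eta)=\eta^{-p+o(1)}$.
\hfill$\blacksquare$

\end{document}
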